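# The price of joint estimation for conditional Weibull-type tails

Claude

*Autonomous unpublished manuscript*

**Abstract** The robust estimator of Goegebeur, Guillou and Rietsch for the conditional Weibull-tail coefficient needs an external estimate of the exceedance probability $e^{-c}$. We determine what can be achieved without it, that is, from $k$ relative excesses and their covariates alone, as $k,c\to\infty$. The coefficient and the covariate density are Hölder on $[0,1]^p$ with exponent $\eta\le1$, the level $c$ does not depend on the covariate, and a vanishing fraction $\varepsilon$ of the excesses is contaminated. We obtain the minimax rate jointly in $k$, $c$, $\varepsilon$ and a vanishing bound on the second-order term, and the exact constant in a range where that term dominates. If the bound is of order $c^\rho$, $\rho<0$, uniformly consistent estimation is possible if and only if $k\gg c^{\max(2,\,1+p/(4\eta))}$, $\varepsilon\ll1/c$ and $\ln\min(k,1/\varepsilon)\gg c^{1+\rho}$. None of these conditions is needed when $c$ is known.

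**Keywords** Weibull-type distribution · Relative excesses · Minimax lower bound · Contamination · Random covariate

## 1 Introduction

Extreme value models are usually fitted to the observations above a high threshold. For a Pareto-type tail, the index can be estimated from these observations without knowing how many others were discarded. For a Weibull-type tail that number carries much of the information, and this paper measures how much.

A positive response $Y$ is of conditional Weibull type if its quantile function given $X=x$ satisfies
$$Q(1-e^{-t};x)=t^{\theta(x)}\ell(t;x),\qquad t>0,$$
with $\ell(\cdot;x)$ slowly varying. The usual second-order condition asks that, for some $\rho<0$ and some rate function $b\to0$,
$$\ln\frac{\ell(\lambda t;x)}{\ell(t;x)}=b(t;x)\frac{\lambda^\rho-1}{\rho}(1+o(1))\quad\text{uniformly in }\lambda\ge1,\text{ as }t\to\infty. \tag{1}$$
For the estimation of $\theta$, see Girard (2004) without covariates, and de Wet et al. (2016) and Gardes and Girard (2016) with covariates.

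Goegebeur, Guillou and Rietsch (2015), hereafter GGR, approximate the survival function of the relative excess $Z=Y/u$ by $\exp\{-c(z^{1/\theta(x)}-1)\}$, where $e^{-c}$ is the probability of exceeding $u$. They estimate $c$ externally, from the local proportion of exceedances, and then estimate $\theta(x)$ by minimum density power divergence (MDPD). In their Sect. 2 they remark that both parameters can be fitted jointly, but that the theory then needs restrictive conditions. We ask whether such restrictions are due to the method or to the problem.

A joint fit uses only the relative excesses and their covariates. We find the minimax rate among all estimators of this kind, in the model of Sect. 2. Consistency has four requirements.

* The number $k$ of excesses must be much larger than $c^2$. The asymptotic normality theorem of GGR assumes the opposite.
* For an $\eta$-Hölder coefficient in dimension $p>4\eta$, $k$ must even be much larger than $c^{1+p/(4\eta)}$.
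* The fraction $\varepsilon$ of outliers among the excesses must be $o(1/c)$.
* If the second-order term is of order $c^\rho$ with $\rho>-1$, both $\ln k$ and $\ln(1/\varepsilon)$ must be much larger than $c^{1+\rho}$.

Lower bounds based on a complete sample are due to Hall and Welsh (1984) for Pareto-type tails and to Beirlant et al. (2006), who also treat Weibull-type tails. Likelihood theory for the strict Weibull law with a fixed truncation point is in Wingo (1989). That Weibull-type extremes depart from their limit at order $1/c$ is known from penultimate approximation (Gomes 1984). To our knowledge, the minimax risk from excesses alone has not been determined, even without covariates or outliers.

Several ingredients are borrowed. Our estimator uses the lack-of-memory contrast of Hollander and Proschan (1972). That heterogeneity can hide an increasing hazard is familiar from Vaupel et al. (1979). The exponent $4\eta/(4\eta+p)$, the use of close pairs, and lower bounds by moment matching on a sparse design come from variance estimation in regression; see Robins et al. (2008), Shen et al. (2020) and Aronow and Lopatto (2026). Dobriban et al. (2026) use two scales in that problem. Here the conditional law is prescribed up to a small error, so the moment matching needs a separate argument.

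Section 2 gives the model, the estimator and the main results. Section 3 draws consequences for the joint MDPD fit, and Sect. 4 concludes. All proofs are in the Appendix.

## 2 Construction and minimax properties

Fix $p\ge1$, $\eta\in(0,1]$ and $M>1$, and let $\|\cdot\|$ be the maximum norm on $\mathbb R^p$. Asymptotics are indexed by the number $k$ of excesses. We are given sequences
$$c_k\to\infty,\qquad a=a_k\to0,\qquad \varepsilon=\varepsilon_k\to0,$$
where $a$ and $\varepsilon$ are non-negative and may be zero. The threshold is $u(x)=Q(1-e^{-c};x)$ for an unknown $c\in[c_k/2,2c_k]$. The covariate of an exceedance then has the same density $f$ as $X$.

**Assumption ($\mathcal H$)** The functions $f$ and $\theta$ map $[0,1]^p$ into $[1/M,M]$, and each varies by at most $M\|x-x'\|^\eta$ between any two points $x,x'$.

**Assumption ($\mathcal B$)** For $t\ge c$, $\ell(t;x)=\ell(c;x)\exp\int_c^tb(s;x)\,ds/s$, where $b$ is measurable, $|b|\le a$, and $b(t;x)\to0$ as $t\to\infty$.

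Thus $a=0$ gives strict Weibull tails, and a rate function of order $t^\rho$ corresponds to $a\asymp c_k^\rho$. With $E$ standard exponential, an uncontaminated log-excess at $x$ is distributed as
$$\int_c^{c+E}\frac{\theta(x)+b(t;x)}{t}\,dt. \tag{2}$$

**Assumption ($\mathcal C$)** We observe $k$ independent copies of $(X,W)$, where $W=\ln Z$ and $X$ has density $f$. Given $X=x$, $W$ has the law (2) with probability $1-\varepsilon$. Otherwise it has an arbitrary law on $(0,\infty)$, which may depend on $x$.

Knowing the threshold would not help, because $\ell(c;x)$ is unrestricted and does not enter (2). Define
$$R_k:=\inf_{\widehat\theta}\sup\mathbb E\|\widehat\theta-\theta\|_\infty,$$
where the supremum is over $c$ and over all distributions allowed by the three assumptions. Let $R_k^{\rm ext}$ be the same risk when the estimator is also given $c$. We use the notation
$$\psi:=\Big(\frac{\ln k}{k}\Big)^{\frac{\eta}{2\eta+p}},\qquad \chi:=k^{-\frac{4\eta}{4\eta+p}},\qquad \delta:=k^{-1/2}+\varepsilon,$$
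$$\zeta:=\psi+\varepsilon+a,\qquad L_k:=\ln\min(k,1/\varepsilon),\qquad \tau:=\ln(1+1/c).$$

The estimator is built in two stages. All its bandwidths are negative integer powers of 2. First, divide $[0,1]^p$ into cubes of side $h_1\asymp\psi^{1/\eta}$. Let $\widehat m(x)$ be the empirical $(1-e^{-1})$-quantile of the $W_i$, $i\le k/2$, whose covariates lie in the cube of $x$, with $\widehat m=1$ on empty cubes.

**Lemma 1** *Assume ($\mathcal H$), ($\mathcal B$) and ($\mathcal C$). There is a constant $C$ such that, for large $k$, with probability at least $1-C/k$,*
$$\|\widehat m/\tau-\theta\|_\infty\le a+C(\psi+\varepsilon).$$

It remains to estimate $\tau$. For an uncontaminated strict Weibull tail, $V=W/(\tau\theta(X))$ satisfies
$$\ln\frac{\mathbb P(V>L)\,\mathbb P(V>1)}{\mathbb P(V>L+1)}=e^{L\tau}-1=:D.$$
We estimate the left-hand side from pairs of neighbouring observations. For the $k'=\lceil k/2\rceil$ remaining observations put $V_i=W_i/\widehat m(X_i)$. Write $x\sim_hx'$ if $x$ and $x'$ lie in the same dyadic cube of side $h$, and let
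$$U_h(g):=\frac1{k'(k'-1)h^p}\sum_{i\ne j}\mathbb 1_{\{X_i\sim_hX_j\}}\,g(V_i,V_j).$$
For $L\ge1$ and $h_0\le h\le h_1$, define
$$S_1:=U_h(\mathbb 1_{\{v>L,\,v'>1\}}),\qquad S_0:=U_h(\mathbb 1_{\{v>L+1\}}),\qquad \widehat J:=\frac{U_{h_0}(g_0)-U_h(g_0)}{U_h(1)},$$
where $g_0(v,v')=(e\mathbb 1_{\{v>1\}}-1)(e\mathbb 1_{\{v'>1\}}-1)$. Let $\Theta_x(y)$ be the projection of $L\widehat m(x)/\ln(1+y)$ onto $[1/M,M]$, with the value $M$ if $y\le0$ or $y$ is undefined. The estimator is
$$\widehat\theta(x):=\Theta_x(\widehat D),\qquad \widehat D:=\ln(S_1/S_0)+L\widehat J. \tag{3}$$
The term $\widehat J$ corrects for the variation of $\theta$ within pairs. It vanishes when $h_0=h$, and we use it only in one range of the parameters.

**Lemma 2** *Assume ($\mathcal H$), ($\mathcal B$) and ($\mathcal C$). Let $1\le L\le c_k/4$, $h_0=h\le h_1$ and $v_h^2:=k^{-1}+k^{-2}h^{-p}$. For large $k$,*
$$\mathbb E\|\widehat\theta-\theta\|_\infty\le C\Big\{\zeta+c_kh^{2\eta}+\frac{c_k}{L}\big(a+\varepsilon e^{2L}+v_he^{L}\big)\Big\}.$$

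We turn to the main tool for the lower bound. In the strict Weibull case, $cW/\theta(X)$ has the Gompertz survival function $\bar G_\gamma(v):=\exp\{-(e^{\gamma v}-1)/\gamma\}$ with $\gamma=1/c$. The next lemma shows that scale fluctuations of size $\sigma$ can conceal a change of order $\sigma^2$ in $\gamma$. We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma 3** *For each integer $q\ge1$ there are $\kappa_0,\sigma_0\in(0,1/4)$ and $C$ with the following property. Suppose $0<\gamma_1<\gamma_0\le\sigma\le\sigma_0$ and $\gamma_0-\gamma_1=\kappa_0\sigma^2$. Then there are polynomials $T_0,T_1$, with $|T_i|,|T_i'|\le2$ on $[-1,1]$, such that*
$$H^2(P_0^1,P_1^1)\le C\sigma^q\qquad\text{and}\qquad H^2(P_0^m,P_1^m)\le C^m\sigma^4\quad(m\ge2).$$
*Here $\xi_1,\dots,\xi_m$ are uniform on $[-1,1]$ with any joint law. Given these variables, the coordinates of a vector with law $P_i^m$ are independent, with survival functions $v\mapsto\bar G_{\gamma_i}((1+\sigma T_i(\xi_l))v)$.*

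We can now state the main result.

**Theorem 1** *Assume ($\mathcal H$), ($\mathcal B$) and ($\mathcal C$), with $c_k\to\infty$ and $a,\varepsilon\to0$. Then $R_k^{\rm ext}\asymp\psi+\varepsilon+a$, whereas*
$$R_k\asymp\min\Big\{1,\ \psi+a+c_k\Big(\delta+\chi+\frac{a}{\ln(e+a/\delta)}\Big)\Big\}. \tag{4}$$
*For large $k$, the implied constants depend only on $p,\eta,M$. The rate (4) is attained by (3), with tuning that depends on $k,c_k,a,\varepsilon,\eta,p$.*

**Corollary 1** *In Theorem 1 let $a\asymp c_k^\rho$ with $\rho<0$. Then $R_k\to0$ if and only if*
$$\frac{k}{c_k^{\max(2,\,1+p/(4\eta))}}\to\infty,\qquad c_k\varepsilon\to0,\qquad \frac{L_k}{c_k^{1+\rho}}\to\infty. \tag{5}$$
*If (5) fails, no estimator is uniformly consistent even at one given point. Both statements remain true if the bound in ($\mathcal B$) is replaced by $|b(t;x)|\le At^\rho$, with $A>0$ fixed.*

The last condition in (5) is automatic for $\rho\le-1$. The required number of excesses therefore changes from polynomial to stretched exponential in $c_k$ as $\rho$ rises above $-1$.

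When the second-order term dominates, we can also give the constant.

**Theorem 2** *Under the assumptions of Theorem 1, suppose that $a>0$, $\ln(1/a)=o(L_k)$, $c_ka=o(L_k)$ and $L_k=o(c_k)$. Then*
$$R_k^{\rm ext}\sim a\qquad\text{and}\qquad\inf_{\widehat\theta}\sup\frac1c\,\mathbb E\|\widehat\theta-\theta\|_\infty\sim\frac{2a}{L_k}.$$

In this range, not knowing $c$ multiplies the error by $2c/\ln\min(k,1/\varepsilon)$. For $a\asymp c_k^\rho$ with $-1<\rho<0$, the range is $c_k^{1+\rho}\ll L_k\ll c_k$.

## 3 Consequences for the joint fit

The minimizer of the GGR criterion over $(\theta,c)$ depends only on the excesses and their covariates, since the total sample size enters that criterion as a constant factor. The lower bounds therefore apply to it.

Theorem 3 of GGR requires the expected local number of excesses to be $o(c^2)$. Our bound $\min(1,c_k/\sqrt k)$ is proved with strict Weibull laws that do not depend on $x$, so it also applies with $k$ equal to the number of excesses in a window. In the whole range of that theorem, no joint fit is uniformly consistent.

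Pooling the excesses in a window, as the joint MDPD estimator with a uniform kernel on a cube does, has a further cost.

**Proposition 1** *In the setting of Theorem 1 let $a=\varepsilon=0$, and let $I_k\subset[0,1]^p$ be non-random axis-parallel cubes containing $x_0$. Suppose that an estimator of $\theta(x_0)$ uses only the values $Z_i$ with $X_i\in I_k$ and is uniformly consistent. Then $k/c_k^{2+p/(2\eta)}\to\infty$.*

For $p\ge4\eta$, this threshold is the square of the threshold $c_k^{1+p/(4\eta)}$ attained by (3).

Finally, the obstruction for $\rho>-1$ already occurs for two fixed distributions without covariates.

**Proposition 2** *Let $-1<\rho<0$, $\theta_0,\theta_1>0$, $t_j=2^j$ and $0<l_j=o(t_j^{1+\rho})$. Let $F_0$ be strict Weibull with coefficient $\theta_0$. There exist a distribution $F_1$ with coefficient $\theta_1$, satisfying (1) with rate function $t^\rho$, and thresholds $u_j\to\infty$ with the following property. For large $j$, the relative excess law of $F_0$ over $u_j$ and that of $F_1$ over its $(1-e^{-t_j})$-quantile are within $e^{-l_j}$ in total variation.*

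Given $k_j\to\infty$ with $\ln k_j=o(t_j^{1+\rho})$, take $l_j=2\ln k_j$ and $\theta_0\ne\theta_1$. No function of $k_j$ relative excesses is then consistent in both cases. The consistency theorem of GGR, with external $c$, covers both.

## 4 Conclusion and future work

The external estimate of $c$ in GGR cannot be dropped without restrictive conditions. In the model considered here these conditions are exactly (5), and (4) gives the loss when they hold. The same limits apply to left-truncated data for which the number of unrecorded observations is unknown.

Our upper bounds use a level $c$ that is constant in $x$, and tuning that depends on the class. The lower bounds carry over to any larger model. We have not treated adaptive tuning, smoothness $\eta>1$, or finite-sample performance.

## Appendix

Throughout, $k$ is large and $O(\cdot)$, $o(\cdot)$ are uniform over the model. Constants $C$ depend only on $p,\eta,M$, and on $q$ where Lemma 3 is involved. Substituting $t=ce^y$ in (2) and inverting shows that an uncontaminated $W$ has cumulative hazard
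$$c\,(e^{\phi_x(w)}-1),\qquad\text{where }\phi_x(0)=0\ \text{ and }\ |1/\phi_x'-\theta(x)|\le a\ \text{ a.e.}, \tag{6}$$
and $\phi_x$ is Lipschitz.

### Proof of Lemma 1

Fix a cube of side $h_1$ with centre $x_1$, and put $w_\pm=\tau\{\theta(x_1)\pm a\pm K(\psi+\varepsilon)\}$. By convexity, $c(e^{\tau y}-1)$ is at least $y$ for $y\ge1$ and at most $y$ for $0\le y\le1$.

For a large constant $K$ and all $x$ in the cube, (6) is therefore at least $1+K(\psi+\varepsilon)/(4M)$ at $w_+$ and at most $1-K(\psi+\varepsilon)/(4M)$ at $w_-$. Contamination changes probabilities by at most $\varepsilon$, so
$$\mathbb P(W>w_+\mid x)\le e^{-1}-\frac{K\psi}{16M},\qquad \mathbb P(W>w_-\mid x)\ge e^{-1}+\frac{K\psi}{16M}.$$

By Chernoff's bound, the cube contains at least $kh_1^p/(5M)$ first-stage observations with probability $1-O(k^{-2})$. Since $kh_1^p\psi^2\asymp\ln k$, Hoeffding's inequality gives $w_-\le\widehat m\le w_+$ with probability $1-O(k^{-2})$ if $K$ is large enough. A union bound over the at most $k$ cubes finishes the proof. □

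### Proof of Lemma 2

For later use we allow $h_0\le h\le h_1$. We condition on the first stage and work on the event of Lemma 1. Its complement adds $O(1/k)=O(\psi)$ to the risk. Note that $L\tau\le1/2$ and $c\tau\le1$.

*Hazards.* Let $\Lambda_x$ be the cumulative hazard of an uncontaminated $V$ at $x$, and let $z_x=\widehat m(x)/(\tau\theta(x))$. Then $z_x=1+O(\zeta)$. If $x\sim_hx'$, then $\widehat m(x)=\widehat m(x')$ and $|z_x-z_{x'}|\le Ch^\eta$. By (6),
$$\Lambda_x(s)=c(e^{s\tau z_x}-1)+O(sa),\qquad0\le s\le L+1. \tag{7}$$
In particular, $\bar\Lambda:=\sup_x\Lambda_x(L)\le(1+o(1))Le^{L\tau}\le2L$. Put
$$\alpha_x=\Lambda_x(1)=1+O(\zeta),\qquad \beta_x=\Lambda_x(L+1)-\Lambda_x(L),\qquad \pi_x=e^{-\Lambda_x(L)}.$$
For $x\sim_hx'$ and almost every $s\in[0,1]$, differentiating (6) gives
$$\ln\frac{\Lambda_x'(L+s)}{\Lambda_{x'}'(s)}=\ln\frac{\theta(x')+b'}{\theta(x)+b''}+L\tau(1+O(\zeta)),\qquad |b'|,|b''|\le a.$$
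The ratio $\beta_x/\alpha_{x'}$ lies between the extreme values of this ratio of derivatives. Hence
$$|\beta_x-\alpha_{x'}-D|\le(1+o(1))\,e^{L\tau}\,\frac{2a+|\theta(x)-\theta(x')|}{\theta(x)}+CL\tau\zeta. \tag{8}$$

*Bias.* Let $\nu_h$ be the symmetric measure $h^{-p}\mathbb 1_{\{x\sim_hx'\}}f(x)f(x')\,dx\,dx'$. Its mass $|\nu_h|$ lies in $[1/M,M]$. Define
$$s_1=\int\pi_xe^{-\alpha_{x'}}d\nu_h,\qquad s_0=\int\pi_xe^{-\beta_x}d\nu_h,\qquad s_*=\int\pi_xe^{-\alpha_x}d\nu_h.$$
All three are at least $e^{-\bar\Lambda}/C$, and $\mathbb ES_i=s_i+O(\varepsilon)$ for $i=0,1$. By (8) with $x'=x$,
$$\ln(s_*/s_0)=D+O(a+L\tau\zeta). \tag{9}$$
By symmetry,
$$s_*-s_1=\tfrac12\int(\pi_x-\pi_{x'})(e^{-\alpha_x}-e^{-\alpha_{x'}})\,d\nu_h. \tag{10}$$
With $d=h^\eta+a$, (7) gives $|\Lambda_x(s)-\Lambda_{x'}(s)|\le Csd$ for $x\sim_hx'$. Thus $|s_1/s_*-1|\le Cd\min(1,Ld)=o(1)$. Considering the cases $h^\eta\ge a$ and $h^\eta<a$, we obtain
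$$|\ln(s_1/s_*)|\le C(Lh^{2\eta}+a). \tag{11}$$

*Fluctuations.* The kernel of $U_h(g)$ has second moment $h^{-p}\mathbb EU_h(g^2)$. By the Cauchy–Schwarz inequality, its conditional mean given either observation has second moment at most $M\,\mathbb EU_h(g^2)$. Hence
$$\operatorname{Var}U_h(g)\le Cv_h^2\,\mathbb EU_h(g^2),$$
and $\mathbb E|S_i-s_i|\le C\varepsilon+Cv_h(s_i+\varepsilon)^{1/2}$.

Put $\omega=\varepsilon e^{\bar\Lambda}+v_he^{\bar\Lambda/2}$. If $\omega\le1$, then $\varepsilon\le Cs_i$, and the inequality $\min(1,|\ln y|)\le2|y-1|$ gives
$$\mathbb E\min(1,|\ln(S_i/s_i)|)\le C\omega.$$
This is trivial if $\omega>1$. The variance bound also gives $\mathbb E\min(1,|\widehat J-\bar J|)\le Cv_{h_0}$, where $\bar J=\mathbb E\{U_{h_0}(g_0)-U_h(g_0)\}/|\nu_h|$. Undefined quantities count as 1 in these minima.

*Conclusion.* The map $\Theta_x$ is bounded, and Lipschitz with constant $M^2/(L\widehat m(x))\le Cc_k/L$. Also $|\Theta_x(D)-\theta(x)|\le C\zeta$. With $\bar D=\ln(s_1/s_0)+L\bar J$, it follows that
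$$\mathbb E\|\widehat\theta-\theta\|_\infty\le C\zeta+\sup_x|\Theta_x(\bar D)-\Theta_x(D)|+Cc_k\Big(\frac\omega L+v_{h_0}\mathbb 1_{\{h_0\ne h\}}\Big). \tag{12}$$
The middle term is at most $Cc_k|\bar D-D|/L$. For $h_0=h$, (9) and (11) give the lemma. □

### Proof of Lemma 3

*Step 1: a degree bound.* Write $\bar G_\gamma(v)=\sum_jB_j(\gamma)(-v)^j/j!$. The identity $-\partial_v\bar G=\bar G-\gamma v\,\partial_v\bar G+\gamma^2\partial_\gamma\bar G$ yields
$$B_0=1,\qquad B_{j+1}=(1-j\gamma)B_j+\gamma^2B_j'.$$
So $B_j$ is a polynomial with $B_j(0)=1$, and $B_1=1$. Expand $\ln B_j(\gamma)=\sum_{r\ge1}A_r(j)\gamma^r$ near zero. Then
$$\ln B_{j+1}-\ln B_j=\ln\Big(1-j\gamma+\sum_{r\ge1}rA_r(j)\gamma^{r+1}\Big).$$

We claim that $A_r$ is a polynomial in $j$ of degree at most $r+1$. Suppose this holds for all indices below $r$. For $i\le r$, the coefficient of $\gamma^i$ inside the last logarithm then has degree at most $i$. So $A_r(j+1)-A_r(j)$ is a polynomial of degree at most $r$, and the claim follows by induction.

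*Step 2: matching moments.* Let $\nabla$ be the forward difference in $j$. On vectors $u=(u_0,\dots,u_q)$ define
$$\|u\|_\sigma=\sum_{i=0}^q\frac1{i!\,\sigma^i}\max_{0\le j\le q-i}|\nabla^iu_j|.$$
By the discrete Leibniz rule, this norm is submultiplicative for coordinatewise products.

Put $y_j=\ln B_j(\gamma_0)-\ln B_j(\gamma_1)$. By Step 1, the series of $\nabla^i\ln B_j(\gamma)$ contains no power $\gamma^r$ with $r\le i-2$. Its derivative is therefore $O(\sigma^{(i-2)_+})$ on $[0,\sigma]$. Hence $|\nabla^iy_j|\le C\kappa_0\sigma^i$, and
$$\|e^y-1\|_\sigma\le e^{\|y\|_\sigma}-1\le C\kappa_0.$$

Take $T_0(\xi)=\xi$ and $u_j=\mathbb E(1+\sigma\xi)^j$, with $\xi$ uniform on $[-1,1]$. Since $\nabla^iu_j=\sigma^i\,\mathbb E\,\xi^i(1+\sigma\xi)^j$, we have $\|u\|_\sigma\le C$. Consequently
$$\mu_i:=\sigma^{-i}\nabla^i(e^yu)_0=\mathbb E\xi^i+O(\kappa_0)\quad(1\le i\le q),\qquad \mu_0=1.$$

Consider $T_1(\xi)=\xi+\sum_{l=0}^{q-1}t_l\xi^l$. At $t=0$, the map $t\mapsto(\mathbb ET_1(\xi)^i)_{1\le i\le q}$ has Jacobian $(i\,\mathbb E\xi^{i-1+l})_{i,l}$. This is an invertible Gram matrix with rescaled rows. If $\kappa_0$ is small, the inverse function theorem gives $t=O(\kappa_0)$ with $\mathbb ET_1(\xi)^i=\mu_i$ for $i\le q$, and $|T_1|,|T_1'|\le2$ on $[-1,1]$. Newton's formula $(e^yu)_j=\sum_i\binom ji\sigma^i\mu_i$ now reads
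$$B_j(\gamma_0)\,\mathbb E(1+\sigma T_0(\xi))^j=B_j(\gamma_1)\,\mathbb E(1+\sigma T_1(\xi))^j,\qquad0\le j\le q. \tag{13}$$
In particular, $\mathbb ET_0(\xi)=\mathbb ET_1(\xi)=0$.

*Step 3: one observation.* The density corresponding to $\bar G_\gamma(\lambda v)$ is $\exp\{-v+r(v;\gamma,\lambda)\}$, where
$$r(v;\gamma,\lambda)=\ln\lambda+(1-\lambda+\gamma\lambda)v-\sum_{j\ge2}\gamma^{j-1}(\lambda v)^j/j!.$$
Let $0<\gamma\le\sigma$ and $|\lambda-1|\le2\sigma$. Then $|r|\le C$ on the complex disc $|v|\le\sigma^{-1/2}$, and the probability of $(\sigma^{-1/2},\infty)$ is at most $e^{-1/(2\sqrt\sigma)}$.

The difference of the densities of $P_0^1$ and $P_1^1$, multiplied by $e^v$, is holomorphic and bounded by $C$ on this disc. By (13), it has a zero of order at least $q$ at the origin. Schwarz's lemma bounds it by $C(\sqrt\sigma|v|)^q$. Both densities are at least $e^{-v}/C$ on $[0,\sigma^{-1/2}]$, so
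$$H^2(P_0^1,P_1^1)\le C\sigma^q\int_0^\infty v^{2q}e^{-v}dv+2e^{-1/(2\sqrt\sigma)}\le C\sigma^q.$$

*Step 4: several observations.* Let $P_*$ be the $m$-fold product of the law with survival function $\bar G_{\gamma_0}$. Then $dP_i^m/dP_*=\mathbb E_\xi e^{\Xi}$, where
$$\Xi=\sum_{l\le m}\{r(v_l;\gamma_i,1+\sigma T_i(\xi_l))-r(v_l;\gamma_0,1)\}.$$
For $0\le v\le\sigma^{-1/2}$, the derivatives $\partial_\gamma r$, $\partial_\lambda r$ and $\partial_\lambda^2r$ are $O((1+v)^2)$. Put $\Sigma=\sum_l(1+v_l)^2$. On $[0,\sigma^{-1/2}]^m$ we get $|\Xi|\le C\min(m,\sigma\Sigma)$. Because $\mathbb ET_i(\xi_l)=0$, we also get $|\mathbb E_\xi\Xi|\le C\sigma^2\Sigma$.

Hence $|\mathbb E_\xi e^\Xi-1|\le C^m\sigma^2\Sigma^2$ on that set, and
$$H^2(P_i^m,P_*)\le C^m\sigma^4\int\Sigma^4dP_*+2me^{-1/(2\sqrt\sigma)}.$$
Since $\int\Sigma^4dP_*\le Cm^4$, the triangle inequality completes the proof. □

### Proof of Theorem 1

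**Upper bounds.** When $c$ is known, project $\widehat m/\tau$ onto $[1/M,M]$. Lemma 1 gives
$$R_k^{\rm ext}\le a+C(\psi+\varepsilon). \tag{14}$$

When $c$ is unknown, the risk of (3) is at most $M$. Choose $h_0\asymp k^{-2/(4\eta+p)}$, so that $h_0^{2\eta}\asymp\chi$ and $v_{h_0}\asymp k^{-1/2}+\chi$. Put $N=k^{\eta/(4\eta+2p)}$. We distinguish two cases, according to whether
$$\delta<\chi<a<N\chi\quad\text{and}\quad c_ka>\psi. \tag{15}$$

*First case: (15) fails.* Take $h=h_0$, $\delta'=\delta+\chi$ and $L=\min\{c_k/4,\max(1,\frac12\ln(a/\delta'))\}$, with $L=1$ if $a=0$. Then $\varepsilon e^{2L}+v_he^L\le C(a+\delta')$. Lemma 2 bounds the risk by
$$C\Big\{\zeta+c_k\delta'+\frac{c_ka}{\ln(e+a/\delta')}\Big\}.$$
This gives (4) at once if $\chi\le\delta$, if $a\le\chi$, or if $c_ka\le\psi$. Otherwise $\chi>\delta$ and $a\ge N\chi$. Then $\ln(e+a/\delta')$ and $\ln(e+a/\delta)$ are both of order $\ln k$, and (4) follows again.

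*Second case: (15) holds.* Since $\chi>k^{-1/2}$, we have $p>4\eta$ and hence $\chi\le N^{-6}$. Also $N^{-2}\le\psi\le N^{-2}\ln k$. It follows that $a\le N^{-5}$, $c_k\ge N^3$ and $\zeta+\tau\le C\psi$. Choose
$$h^{2\eta}\asymp N\chi,\qquad L=\max\Big(1,\ \tfrac12\ln\frac a{\delta+\chi/N}\Big).$$
Then $h_0\le h\le h_1$, $L\le\ln k\le c_k/4$, $v_h\le C(k^{-1/2}+\chi/N)$ and $\omega\le Ca$. Since $a/(\delta+\chi/N)\ge\frac12\min(a/\delta,N)$ and $a/\delta\le\sqrt k$, we have $L\ge\ln(e+a/\delta)/C$. Moreover,
$$\varepsilon\le a\le Ch^{2\eta}\le C\psi h^\eta,\qquad L^3\psi h^{2\eta}=o(\chi).$$

For $s\in\{1,L\}$ and $x\sim_hx'$, (7) gives $\Lambda_x(s)=s+O(L^2\psi)$. With the mean value theorem it also gives
$$e^{-\Lambda_x(s)}-e^{-\Lambda_{x'}(s)}=-se^{-s}\{z_x-z_{x'}+O(L^2\psi h^\eta)\}. \tag{16}$$
Insert this into (10), and use $s_*=e^{-L-1}|\nu_h|(1+O(L^2\psi))$. We obtain
$$\ln(s_*/s_1)=LJ+O(\chi),\qquad J:=\frac1{2|\nu_h|}\int(z_x-z_{x'})^2d\nu_h. \tag{17}$$

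Next we show that $\bar J=J+O(\chi)$. Let $\iota_x=e\,\mathbb P(V>1\mid x)-1$, computed under the contaminated law. Then $\iota_x=O(\psi)$. By (16), $\iota_x-\iota_{x'}=-(z_x-z_{x'})+O(L^2\psi h^\eta)$ for $x\sim_hx'$. For $h'\in\{h_0,h\}$, let $f_{h'}$ be the average of $f$ over dyadic cubes of side $h'$. Then
$$\mathbb EU_{h'}(g_0)=\int\iota^2ff_{h'}\,dx-\tfrac12\int(\iota_x-\iota_{x'})^2d\nu_{h'}.$$
The subtracted term is $|\nu_h|J+O(\chi)$ for $h'=h$, and $O(\chi)$ for $h'=h_0$.

On each cube of side $h$, the function $f_{h_0}-f_h$ is $O(h^\eta)$ and has integral zero, while $\iota^2f$ oscillates by $O(\psi h^\eta)$. The first terms for $h_0$ and $h$ therefore differ by $O(\psi h^{2\eta})=o(\chi)$. This proves $\bar J=J+O(\chi)$.

With (9) and (17), we get $|\bar D-D|\le C(a+L\tau\zeta+L\chi)$. Now (12) bounds the risk by $C(\zeta+c_k\chi+c_ka/L)$, as required.

**Lower bounds.** We take $f\equiv1$ and obtain each term separately. We use the standard inequalities for total variation (TV), Hellinger distance and Kullback–Leibler divergence (KL); see Tsybakov (2009, Chap. 2). Three observations will be used repeatedly.

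(i) Suppose that $\theta(x_0)\le t$ under one prior and $\theta(x_0)\ge t+2r$ under another. Then the minimax risk at $x_0$ is at least $r(1-\mathrm{TV})$, where TV is the distance between the two laws of the sample. This follows from $(y-t)_++(t+2r-y)_+\ge2r$.

(ii) Let $P_0,P_1$ be uncontaminated laws of $W$ that do not depend on $x$. If $\mathrm{TV}(P_0,P_1)\le\varepsilon$, the measure $(1-\varepsilon)\max(P_0,P_1)$ has mass at most 1. Completing it to a probability gives a contaminated version of both laws, an argument from Chen et al. (2018). If instead $k\,\mathrm{KL}(P_0,P_1)\le1/2$, the uncontaminated samples are within $1/2$ in TV. One of these cases occurs whenever
$$\mathrm{TV}(P_0,P_1)\le\delta/8\quad\text{and}\quad\mathrm{KL}(P_0,P_1)\le\delta^2/8. \tag{18}$$

(iii) Let $P_{c,\theta}$ be the law of $\theta\ln(1+E/c)$, whose hazard is $(c/\theta)e^{w/\theta}$. If
$$\Delta:=\Big|\ln\frac{c'\theta}{c\,\theta'}\Big|+\frac1c\Big|\frac\theta{\theta'}-1\Big|\le\frac12,$$
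then $\mathrm{KL}(P_{c,\theta},P_{c',\theta'})\le C\Delta^2$, and so $\mathrm{TV}\le C\Delta$. Indeed, the divergence equals $\mathbb E(e^y-1-y)$ under $P_{c,\theta}$, where $y$ is the log-ratio of the second hazard to the first, and $|y|\le\Delta(1+E)$.

Below, $\kappa$ and $\kappa_1$ are sufficiently small positive constants.

*Step 1: the terms $\psi$, $\varepsilon$ and $a$, with $c=c_k$ known.* Take $b=0$ and $\theta_j(x)=1+\kappa(h_1/2-\|x-x_j\|)_+^\eta$, where $x_j$ runs through the centres of the $h_1^{-p}$ first-stage cubes. These functions are separated by order $\kappa\psi$ in the uniform norm. By (iii), the divergences between the samples are at most $C\kappa^2\ln k$. Fano's lemma gives the term $\psi$.

The constants $\theta=1$ and $\theta=1+\kappa\delta$ satisfy (18), which gives the term $\varepsilon$.

Finally, take $\theta=1\pm a$, with $b=\mp a$ on $[c,c+2\ln k]$ and $b=0$ afterwards. By (2), the samples are within $1/k$ in TV. Hence
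$$R_k\ge R_k^{\rm ext}\ge a(1-1/k). \tag{19}$$

*Step 2: the term $c_k\delta$.* Compare $P_{c_k,1}$ and $P_{c_k(1+r),1+r}$, for which $\Delta\le r/c_k$. Then (18) holds for $r=\kappa\min(1,c_k\delta)$.

*Step 3: the term $c_ka/\ln(e+a/\delta)$.* Let $a>0$, $L\ge1$ and $r=\min(\kappa,2ac_k/L)$. Put
$$c_\pm=c_k(1\pm r),\qquad\theta_\pm=1\pm\frac r2\Big(1+\frac{c_k}{c_k+L}\Big).$$
Define
$$b_\pm(c_\pm+s)=\frac{c_\pm+s}{c_k+s}-\theta_\pm\quad(0\le s\le L),$$
and $b_\pm=0$ afterwards. The fraction ranges over an interval with midpoint $\theta_\pm$ and length $rL/(c_k+L)\le2a$. So ($\mathcal B$) holds.

In both models, (2) equals $\ln(1+E/c_k)$ when $E\le L$. Given $E>L$, the overshoot above $\ln(1+L/c_k)$ has law $P_{c_\pm+L,\theta_\pm}$. We have $(c_\pm+L)/\theta_\pm=(c_k+L)(1+O(a))$ and $r/c_k\le2a$, so these two laws have $\Delta\le Ca$. The laws of $W$ therefore satisfy
$$\mathrm{TV}\le Cae^{-L},\qquad\mathrm{KL}\le Ca^2e^{-L}. \tag{20}$$
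Take $L=K+2\ln(e+a/\delta)$, with $K$ a large constant. Then (18) holds, and the risk is at least $r/4$.

*Step 4: the term $c_k\chi$.* We may suppose that $p>4\eta$ and $c_k\chi\ge\psi$, since otherwise this term is dominated by earlier ones. Let $h=k^{-2/(4\eta+p)}$, so that $h^{2\eta}=\chi$, $k^2h^p\chi^2=1$ and $kh^p\to0$. Fix an integer $q>2+p/(2\eta)$, and set
$$\sigma=\kappa_1\min(h^\eta,c_k^{-1/2}),\qquad\gamma_0=1/c_k,\qquad\gamma_1=\gamma_0-\kappa_0\sigma^2.$$
Since $c_kh^\eta\ge\psi/\sqrt\chi\to\infty$, we have $c_k\sigma\to\infty$, and Lemma 3 applies.

We need a Hölder random field with uniform marginals and a short range of dependence. For $j\in\mathbb Z^p$, let $w_j(x)=\prod_l(1-|x_l/h-j_l|)_+$, and let $\upsilon_j$ be independent and uniform on $[0,1]$. Put $\Gamma_x=\sum_jw_j(x)\upsilon_j$, with distribution function $F_x$, and $\xi(x)=2F_x(\Gamma_x)-1$.

The weights sum to 1 and at most $2^p$ of them are non-zero. So $F_x$ is $2^p$-Lipschitz, and $\xi(x)$ is uniform on $[-1,1]$. Every realization satisfies $|\Gamma_x-\Gamma_{x'}|\le C\|x-x'\|/h$, and hence $\|F_x-F_{x'}\|_\infty\le C\|x-x'\|/h$. Therefore
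$$|\xi(x)-\xi(x')|\le C\min(1,\|x-x'\|/h)\le C(\|x-x'\|/h)^\eta.$$
The restrictions of $\xi$ to sets at mutual distance at least $2h$ are independent.

Under prior $i\in\{0,1\}$, take $b=0$, no outliers,
$$c=1/\gamma_i,\qquad\theta_i(x)=\frac{\gamma_0/\gamma_i}{1+\sigma T_i(\xi(x))}. \tag{21}$$
Since $1+\kappa_0c_k\sigma^2\le\gamma_0/\gamma_1\le1+\kappa_1^2$, every realization belongs to the model when $\kappa_1$ is small. Moreover, $\theta_0\le1+4\sigma$ and $\theta_1\ge1+\kappa_0c_k\sigma^2-4\sigma$. The separation is thus at least $\kappa_0c_k\sigma^2/2\asymp\min(1,c_k\chi)$. Given the field and $X=x$, the variable $c_kW$ has survival function $\bar G_{\gamma_i}((1+\sigma T_i(\xi(x)))v)$.

Join two design points if their distance is less than $2h$. Given the design, the responses in different connected components are independent under both priors. Counting spanning trees, the expected number of components of size $m\ge2$ is at most
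$$\binom km m^{m-2}(4h)^{p(m-1)}\le C^mk(kh^p)^{m-1}.$$
By Lemma 3 and the subadditivity of $H^2$ over products, the two laws of the sample satisfy
$$H^2\le Ck\sigma^q+\sum_{m\ge2}C^mk(kh^p)^{m-1}\sigma^4\le o(1)+Ck^2h^p\sigma^4\le o(1)+C\kappa_1^4.$$
For small $\kappa_1$ we get $\mathrm{TV}\le H\le1/2$, and (i) completes the proof. □

### Proof of Corollary 1

The first two conditions in (5) say that $c_k(\delta+\chi)\to0$. Assume that they hold. It remains to show that $c_ka/\ln(e+a/\delta)\to0$ is equivalent to the third condition.

For $\rho<-1$ both are automatic. The same is true for $\rho=-1$, because then $a/\delta\to\infty$. For $\rho>-1$, the bound $c_k\le1/\delta$ shows that $a/\delta$ is at least of order $\delta^{-(1+\rho)}$. Hence $\ln(e+a/\delta)\asymp\ln(1/\delta)\asymp L_k$, and the equivalence follows. The pointwise statement holds because Steps 2–4 above apply at any given point.

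The class with $|b(t;x)|\le At^\rho$ is contained in ($\mathcal B$) with $a=A(c_k/2)^\rho$, which gives sufficiency for that class. For necessity, Steps 2 and 4 use $b=0$. If the third condition fails, apply Step 3 with $a=A(3c_k)^\rho$ along a subsequence where $L_k=O(c_k^{1+\rho})$. There $L=o(c_k)$, so $b_\pm$ vanish beyond $3c_k$ and satisfy $|b_\pm(t)|\le At^\rho$. □

### Proof of Theorem 2

Since $\ln(1/a)=o(L_k)$, every fixed positive power of $1/k$ or of $\varepsilon$ is $o(a)$. Thus $\zeta\sim a$, and (14) and (19) give $R_k^{\rm ext}\sim a$.

For the lower bound, use Step 3 above with $L=L_k$. Then $r=2ac_k/L_k\to0$, $c_\pm\sim c_k$ and $\theta_+-\theta_-\sim2r$. By (20), $k\,\mathrm{KL}\le Ca^2$ if $k\le1/\varepsilon$, and $\mathrm{TV}\le\varepsilon$ otherwise. By (i) and (ii), the risk in one of the two models is at least $(1-o(1))r$.

For the upper bound, fix $\kappa\in(0,1)$. Divide $[0,1]^p$ into a fixed number of dyadic cubes $I$, so small that $\sup_I\theta\le(1+\kappa)\inf_I\theta$ under ($\mathcal H$). On each $I$, use (3) with the sums restricted to $I$, with $h_0=h\asymp k^{-1/p}$ and $L=(1-\kappa)L_k$. The proof of Lemma 2 applies with $\nu_h$ restricted to $I^2$ and constants depending on $\kappa$.

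Now $L\tau\to0$, so $\bar\Lambda\le(1+o(1))L$ and $\omega\le Ce^{-\kappa L_k/3}=o(a)$. The ratio $s_1/s_0$ is a weighted average of $e^{\beta_x-\alpha_{x'}}$. Since $h^\eta=o(a)$, (8) gives
$$|\bar D-D|\le(2+o(1))\,a/\inf_I\theta=o(D).$$
Between $\bar D$ and $D$ we have $|\Theta_x'|\le(1+o(1))\theta(x)c/L$. Also $\zeta=o(c_ka/L_k)$. In (12), take the maximum of the bias terms and the sum of the fluctuation terms over the cubes. This yields
$$\frac1c\,\mathbb E\|\widehat\theta-\theta\|_\infty\le\Big(\frac{1+\kappa}{1-\kappa}+o(1)\Big)\frac{2a}{L_k}.$$
Let $\kappa\downarrow0$. □

### Proof of Proposition 1

Suppose that $k=O(c_k^{2+p/(2\eta)})$ along a subsequence. Let $h$ be the side of $I_k$, and take $f\equiv1$. For the pair in Step 2 of the proof of Theorem 1, with a small fixed $r$, the data in $I_k$ have divergence at most $Cr^2kh^p/c_k^2$. Consistency therefore forces $kh^p/c_k^2\to\infty$, and so $c_kh^{2\eta}\to\infty$ along the subsequence.

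Now use (21) with $\sigma=\kappa_1c_k^{-1/2}\le\kappa_1h^\eta$ and a deterministic $\xi$. We take for $\xi$ an affine function of the first coordinate that maps $I_k$ onto $[-1,1]$, truncated at $\pm1$ outside. The two coefficients satisfy ($\mathcal H$), and their difference at $x_0$ is bounded away from zero.

The number of observations in $I_k$ has the same law in both models. Given that number, their values $c_kW$ are independent with law $P_i^1$. The squared Hellinger distance is thus at most $Ck\sigma^q$, which tends to zero for $q>4+p/\eta$. This contradicts consistency. □

### Proof of Proposition 2

Put $t_j'=\theta_0t_j/(\theta_1+t_j^\rho)$, and let $u_j$ be the $(1-e^{-t_j'})$-quantile of $F_0$. For large $j$ the intervals $[t_j,t_j+l_j]$ are disjoint. On them define
$$b(t_j+s)=\theta_0\frac{t_j+s}{t_j'+s}-\theta_1=t_j^\rho+O(l_j/t_j).$$
Set $b(t)=t^\rho$ elsewhere on $[1,\infty)$, and $b=0$ on $(0,1)$. Then $\theta_1+b>0$ and $b(t)\sim t^\rho$. Hence
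$$Q_1(1-e^{-t})=t^{\theta_1}\exp\int_1^tb(s)\,\frac{ds}s$$
defines a distribution $F_1$ that satisfies (1) with rate function $t^\rho$. By (2), both log-excesses can be represented as $\theta_0\ln(1+E/t_j')$ on the event $E\le l_j$, whose complement has probability $e^{-l_j}$. □
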